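# How Good Can a Ranking Be for the Link Building Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Link Building problem asks for $k$ new backlinks that maximize the PageRank of a target node. The two algorithms analyzed by Olsen, Viglas and Zvedeniouk both rank the nodes without looking at $k$ and return the top $k$. We ask how good such a ranking can be. For damping factor $\alpha\ge 3/4$, we show that the naive ranking by PageRank over outdegree plus one has approximation ratio exactly $\frac{2-\alpha}{2(1-\alpha)(1-\alpha^2)}$, and that no isomorphism-invariant score has a smaller ratio. If symmetry may be broken, one list computed in polynomial time serves all targets and all $k$ with ratio at most $2/(1-\alpha^2)$. This is optimal within a factor 2 among lists that ignore the target. If the list may depend on the target and running time is unrestricted, the best deterministic ratio is $\Theta((1-\alpha)^{-2/3})$ as $\alpha\to1$.

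## 1 Introduction

A web page can improve its PageRank [4] by obtaining links from other pages. Choosing the best $k$ sources for such backlinks is known as Link Building. Advice on this choice often takes the form of a list: pages are ranked, and the owner of the target works down the list until the budget runs out. The budget need not be known in advance, and no link ever has to be withdrawn.

Lists differ in what they may depend on. The simplest ones sort the nodes by a centrality measure, such as PageRank or betweenness. A more careful list takes into account the nodes already listed, but is still the same for every target. The most careful list is made for one particular target. This raises a natural question: how much PageRank must be lost by following a list of each kind?

The answer depends on the probability $\alpha$ that the random surfer follows a link. We show that the worst-case losses of the best lists of the three kinds grow as
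$$(1-\alpha)^{-2},\qquad (1-\alpha)^{-1},\qquad (1-\alpha)^{-2/3}.$$

### 1.1 Related Work and Contribution

Link Building is W[1]-hard and has no FPTAS unless P = NP [8]. The closest work to ours is by Olsen, Viglas and Zvedeniouk [10]; see also [9]. Write
$$\beta=1-\alpha^2,\qquad \rho=\frac{2-\alpha}{2(1-\alpha)(1-\alpha^2)} .$$
They prove that the ratio of their algorithm r-Greedy lies between $1/\beta$ and $\frac{e}{e-1}/\beta$. For the naive algorithm they prove the lower bound $\rho$, but no upper bound.

Orderings that are good for every budget are studied under the name *incremental maximization*. Bernstein, Disser and Groß [2] obtain a constant ratio for a class of subadditive objectives by concatenating optimal solutions, each in greedy order. We borrow this device, but their theorem does not apply, since PageRank is not subadditive in the set of backlinks. For monotone submodular objectives, Bienkowski et al. [3] obtain a ratio of about 1.373 with unrestricted running time. Used in place of the greedy step of [10], this gives a list with ratio about $1.373/\beta$, which is still of order $(1-\alpha)^{-1}$.

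Sect. 2 collects the facts we need about PageRank, and Sect. 3 defines the problem. In Sect. 3.1 we prove that $\rho$ is the exact ratio of the naive algorithm for $\alpha\ge3/4$. In Sect. 3.2 we show that no centrality measure does better. In Sect. 3.3 we give a single list with ratio at most $2/\beta$ for all targets. In Sects. 3.4 and 3.5 we show that the best deterministic list for a given target has worst-case ratio $\Theta(\beta^{-2/3})$. This last construction uses optimal solutions and is not a polynomial time algorithm.

## 2 Background: PageRank and New Backlinks

Let $G=(V,E)$ be a directed graph with $n$ nodes and outdegrees $d_u$, and let $0<\alpha<1$. Row $u$ of the matrix $P$ is uniform on the out-neighbors of $u$, or uniform on $V$ if $u$ is a sink. The random surfer moves according to $P$ with probability $\alpha$, and otherwise *zaps* to a uniformly random node. The PageRank vector $\pi$ is the stationary distribution of this walk.

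The vector $\mu=\pi/(1-\alpha)$ satisfies $\mu_v=\frac1n+\alpha\sum_u\mu_uP_{uv}$. Hence, for every function $h$ on $V$,
$$\frac1n\sum_v h(v)=\sum_v\mu_v\bigl(h(v)-\alpha Ph(v)\bigr).\tag{1}$$
The symbols $P$, $\mu$ and $d_u$ always refer to the original graph. We put
$$p_u=\frac1{d_u+1},\qquad s_u=p_u\mu_u,\qquad s(S)=\sum_{u\in S}s_u .$$

Fix a target $x$. The *candidates* are the nodes of $C=\{u\ne x:(u,x)\notin E\}$. Suppose that links to $x$ are added from the nodes of $S\subseteq C$, and let $h_S(v)$ be the probability that a surfer starting at $v$ reaches $x$ before zapping. Then $h_S(x)=1$, and for $v\ne x$,
$$h_S(v)=\begin{cases}\alpha Ph_S(v), & v\notin S,\\ \alpha\bigl(p_v+(1-p_v)Ph_S(v)\bigr), & v\in S.\end{cases}\tag{2}$$
This also covers sinks, for which $p_v=1$. Define
$$f(S)=\frac1n\sum_v h_S(v),\qquad q(S)=\frac{1-\alpha Ph_S(x)}{1-\alpha P_{xx}},\qquad \Phi(S)=\frac{f(S)}{q(S)} .$$
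We call $f(S)$ the *reachability*. When $P_{xx}=0$, $q(S)$ is the probability that a surfer starting at $x$ zaps before returning.

By Avrachenkov and Litvak [1, Proposition 2.1], the new PageRank of $x$ is $(1-\alpha)f(S)/(1-\alpha Ph_S(x))$. This is $\Phi(S)$ times a factor independent of $S$, so we may compare solutions by $\Phi$. Since $0\le h_S(v)\le\alpha$ for $v\ne x$, we have
$$\beta\le q(S)\le1 .\tag{3}$$
Substituting $h_S$ in (1) and dividing by $q(S)$ gives a perturbation formula of a standard kind:
$$\Phi(S)=(1-\alpha P_{xx})\mu_x+\frac{\alpha}{q(S)}\sum_{u\in S}s_u\bigl(1-Ph_S(u)\bigr).\tag{4}$$

It is useful to describe all sets $S$ by one experiment, in the spirit of [6]. Run the surfer in the original graph until the first zap. On each step out of a node $u$, *mark* $u$ with probability $p_u$, independently of everything else. The probability that a surfer starting at $v$ visits $x$ or marks a node of $S$ satisfies (2), so it equals $h_S(v)$. Thus $f$ and $1-q$ are nonnegative, nondecreasing and submodular, as also follows from [10, Lemmas 1 and 2]. In particular, $\Phi$ is nondecreasing.

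## 3 Link Building from a List

Let $\mathrm{OPT}(k)$ be the maximum of $\Phi$ over sets of $k$ candidates.

**Definition 1.** *The* LINK RANKING *problem:*

- *Instance: A directed graph $G$ and a target $x$.*
- *Solution: An ordering of $C$, called a list. If $S_k$ denotes its first $k$ nodes, the ratio of the list is $\max_{1\le k\le|C|}\mathrm{OPT}(k)/\Phi(S_k)$.*

The ratio of a method for producing lists is the supremum over all instances, with $\alpha$ fixed. For lists sorted by a score, ties are broken in the worst way unless we say otherwise. When ties are broken uniformly at random, we replace $\Phi(S_k)$ by its expectation.

### 3.1 The Exact Ratio of the Naive Algorithm

The naive algorithm sorts the candidates by $\pi_u/(d_u+1)$, or equivalently by $s_u$.

**Theorem 1.** *For $3/4\le\alpha<1$, the ratio of the naive algorithm is exactly $\rho$.*

*Proof.* The lower bound is [10, Theorem 1], and it also follows from Theorem 2 below. For the upper bound put
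$$\gamma=\frac{\alpha}{2-\alpha},\qquad c=1-\gamma=\frac{2(1-\alpha)}{2-\alpha},$$
so that $\rho=1/(c\beta)$ and $\gamma=\alpha\gamma+\alpha c/2$. Let $S$ be the naive solution and $O$ an optimal solution of the same size. If $f(S)\ge c$ we are done, since $\Phi(S)\ge f(S)$ and $\Phi(O)\le1/\beta$. Assume that $f(S)<c$.

We apply (1) to a truncation of $h_S$. Let $g(x)=\gamma/\alpha$ and $g(v)=\min\{h_S(v),\gamma\}$ for $v\ne x$. Then $g\le h_S$ and $g\le\gamma/\alpha$ everywhere. We bound $\Delta(v)=g(v)-\alpha Pg(v)$ from below.

1. $v=x$: Here $\Delta(x)\ge(1-\alpha)\gamma/\alpha=c/2$.
2. $v\notin S\cup\{x\}$: The number $\alpha Pg(v)$ is at most $\alpha Ph_S(v)=h_S(v)$ and at most $\gamma$. So $\Delta(v)\ge0$.
3. $v\in S$ is not a sink: Then $p_v\le1/2$ and $P_{vx}=0$, so $y=Pg(v)\le\gamma$. By (2),
$$h_S(v)\ge\alpha y+\alpha p_v(1-y)\ge\alpha y+\alpha cp_v .$$
Also $\gamma=\alpha\gamma+\alpha c/2\ge\alpha y+\alpha cp_v$. So $\Delta(v)\ge\alpha cp_v$.
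4. $v\in S$ is a sink: Then $h_S(v)=\alpha$, $g(v)=\gamma$ and $Pg(v)\le f(S)<c$. The assumption $\alpha\ge3/4$ is equivalent to $\gamma\ge2\alpha c$. So $\Delta(v)\ge\alpha c=\alpha cp_v$.

Now (1) gives
$$\Phi(S)\ge f(S)\ge\frac1n\sum_v g(v)\ge c\bigl(\mu_x/2+\alpha s(S)\bigr).$$
By (3) and (4), $\beta\Phi(O)\le\beta\mu_x+\alpha s(O)$. Since $\beta<1/2$ and $s(O)\le s(S)$, we obtain $\Phi(S)\ge c\beta\,\Phi(O)$. □

For $\alpha=0.85$ the exact ratio is about 13.8. For $\alpha<3/4$ the ratio is at most $4/\beta$. Indeed, this is immediate if $f(S)\ge1/4$. Otherwise $Ph_S(u)\le\max\{\alpha,f(S)\}\le3/4$ for all $u\in S$, and we compare $S$ with $O$ by (4).

### 3.2 Lower Bound for All Centrality Measures

A *centrality* assigns a real score to each node of each graph and is preserved by isomorphisms. A *personalized centrality* may also depend on the target, and is preserved by isomorphisms that map target to target. One example is the PageRank that $x$ would have after receiving a single link from the node. Both kinds may depend on $\alpha$, and neither has to be efficiently computable.

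**Theorem 2.** *Let $0<\alpha<1$, and list the candidates by decreasing score.*

*(a) Every centrality has ratio at least $\rho$, even if ties are broken uniformly at random.*

*(b) Every personalized centrality has ratio at least $\rho$ with worst-case ties, and at least $\rho/4$ with uniformly random ties.*

*Proof.* We use the cycles with tails from [10], at many scales at once. A *tail node* has no inlinks and one outlink. The graph has integer parameters $M,L,N$ and the following components.

- For each integer $t$ with $M\le t\le M^2$, there is a directed cycle $Z_t$ of length $L^{M^2+1-t}$. Each of its nodes has $t$ tail nodes pointing to it. These tail nodes form the set $T_t$.
- There are $N$ stars, each consisting of a center that links to $M$ sinks.

The target $x$ is one of the centers, and $Y$ is the set of its sinks. We let $N\to\infty$, then $L\to\infty$, and finally $M\to\infty$. All estimates are uniform in the choice of scores, and constants may depend on $\alpha$.

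Nodes without inlinks, including $x$, have a common $\mu$-value $\nu\le\frac1{(1-\alpha)n}$. A node $u\in Z_t$ has
$$s_u=w_t\nu,\qquad w_t=\frac{1+\alpha t}{2(1-\alpha)},$$
and all other nodes have $s_u\le2\nu$. If $|S|$ is bounded independently of $N$, then (4) shows that $f(S)\to0$. A sink outside $S$ has $h_S=\alpha f(S)$, so
$$q(S)=1-\alpha^2|S\cap Y|/M+o(1).\tag{5}$$

Let $K$ be the set of candidates with the highest score. It is a union of orbits of the automorphisms fixing $x$. In increasing order of size, the orbits of candidates are
$$Y,\ Z_{M^2},\ T_{M^2},\ \dots,\ Z_M,\ T_M,\ \text{the other centers},\ \text{the other sinks}.$$
Let $D$ be the largest orbit contained in $K$.

*Case 1: $D$ is not a cycle $Z_t$ with $t>M$.* The average of $s_u/\nu$ over $K$ is at most $w_M+o(1)$ if $D=Z_M$. It is at most $1/2+w_t/t+o(1)$ if $D=T_t$, and at most $2+o(1)$ in the remaining cases. So for $k=1$, a random node of $K$ gives expected value $O(M\nu)$ by (4). A node of $Z_{M^2}$ gives value at least $\alpha(1-\alpha)w_{M^2}\nu=\Omega(M^2\nu)$. The ratio tends to infinity.

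*Case 2: $D=Z_t$ with $t>M$.* Put $\ell=|Z_t|$, so that $|K|=(1+o(1))\ell$. Let $\gamma$ and $c$ be as in the proof of Theorem 1. By (2), $h_K=\gamma$ on $Z_t$. Multiplying (4) by $q(K)$, we get for every $S\subseteq K$
$$f(S)\le f(K)\le(1+o(1))\,\alpha c\,w_t\ell\nu .\tag{6}$$

For $\ell/3\le k\le2\ell$, consider the solution $O$ consisting of $Y$ and $k-M$ nodes of $Z_{t-1}$ spaced at least $\lfloor L/2\rfloor$ apart. It has $q(O)=\beta$, and $Ph_O(u)\le\alpha^{\lfloor L/2\rfloor}$ at each of these cycle nodes. Since $w_{t-1}/w_t\ge1-1/M$, (4) gives
$$\mathrm{OPT}(k)\ge(1-o(1))\,\alpha w_tk\nu/\beta .\tag{7}$$

For $k=|K\setminus Y|$, the set $K\setminus Y$ is a possible output. By (5)–(7), it loses a factor of at least $(1-o(1))/(c\beta)=(1-o(1))\rho$. This proves the bound for worst-case ties.

If $Y\not\subseteq K$, this set equals $K$ and is the only possible output. That is always so for a centrality that is not personalized. Such a centrality gives all sinks the same score, and in Case 2 the other sinks are not in $K$. This proves (a).

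It remains to treat random ties when $Y\subseteq K$. Take $k=\lfloor|K|/2\rfloor$. The fraction $|S_k\cap Y|/M$ has mean $1/2-o(1)$ and variance at most $1/(4M)$. By (3) and (5), $\mathbb E[1/q(S_k)]\le2+o(1)$. Now (6) and (7) give a ratio of at least $(1-o(1))\rho/4$. □

Thus, for $\alpha\ge3/4$, the naive score is a best possible centrality for Link Building in the worst case.

### 3.3 One List for All Targets

We now allow the list to treat symmetric nodes differently, but not to depend on the target. A *universal list* is an ordering of $V$ that depends only on $G$ and $\alpha$. A target uses it by skipping itself and the nodes that already link to it.

In the marking experiment, let $A_W$ be the event that some node of $W\subseteq V$ is marked. Let $F(W)=\Pr(A_W)$, for a surfer starting at a uniformly random node. The function $F$ is nondecreasing and submodular and involves no target. It can be evaluated by solving a linear system, so the algorithm in Fig. 1 runs in polynomial time.

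> **u-Greedy**$(G)$
> $W:=\emptyset$
> **while** $W\ne V$
> &emsp;Find $u\in V\setminus W$ maximizing $F(W\cup\{u\})$
> &emsp;Append $u$ to the list and add it to $W$

**Fig. 1.** A universal list.

**Theorem 3.** *For $0<\alpha<1$, u-Greedy has ratio at most $2/\beta$. Every deterministic method that produces universal lists has ratio at least $1/\beta$.*

*Proof.* Fix $x$ and $k$, and let $O$ be an optimal solution. Let $S$ be the first $k$ candidates on the list, and let $W$ be the shortest prefix containing $S$. Let $\tau$ be the increase in $F$ caused by the last node of $W$.

By the greedy choice and submodularity, every node of $W$ increased $F$ by at least $\tau$ when it was listed, and no further node increases $F(W)$ by more than $\tau$. The first fact and submodularity give $F(S)\ge k\tau$. Let $X$ be the event that the surfer visits $x$. The second fact gives
$$f(O)=\Pr(X\cup A_O)\le\Pr(X\cup A_W)+k\tau\le\Pr(X\cup A_W)+F(S).\tag{8}$$

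Define $A'_W$ like $A_W$, but counting only marks on steps that begin before the surfer has visited $x$. Outside $X$ the two events agree. The same holds for $A'_S$ and $A_S$, and $A'_S\subseteq A'_W$. Hence
$$\Pr(X\cup A_W)\le f(S)+\Pr(A'_W)-\Pr(A'_S).\tag{9}$$

Let $\psi$ be the probability of $A_S$ for a surfer starting at $x$. Conditioning on the first step gives $\psi\le\alpha P_{xx}\psi+\alpha(Ph_S(x)-P_{xx})$, that is, $\psi\le1-q(S)$. By the Markov property at the first visit to $x$,
$$F(S)\le\Pr(A'_S)+\Pr(X)\,\psi\le\Pr(A'_S)+f(S)(1-q(S)).\tag{10}$$

Lemma 1 below shows that $\Pr(A'_W)\le f(S)$. Combining this with (8)–(10), and using $q(3-q)\le2$ for $0\le q\le1$, we get
$$\beta\,\Phi(O)\le f(O)\le(3-q(S))f(S)\le2\Phi(S).$$

For the lower bound, let $G$ consist of $N>k$ disjoint links $x_i\to y_i$. The set $S$ of the first $k$ listed nodes misses some pair $\{x_i,y_i\}$. Take $x_i$ as the target, and let $O$ consist of $y_i$ and $k-1$ other sinks. Write $\nu=\mu_{x_i}$. Every node has $s_u\le(1+\alpha)\nu$, with equality for sinks.

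As $N\to\infty$, both $f(S)$ and $f(O)$ tend to 0 and $q(S)\to1$, while $q(O)=\beta$. By (4), the ratio is in the limit at least
$$\frac{1+\alpha(1+\alpha)k/\beta}{1+\alpha(1+\alpha)k},$$
which tends to $1/\beta$ as $k\to\infty$. □

For $\alpha=0.85$ the upper bound is about 7.2.

**Lemma 1.** *Let $W\subseteq V$ and $S=W\cap C$. Then $\Pr(A'_W)\le f(S)$.*

*Proof.* Let $\phi(v)$ be the probability of $A'_W$ when starting at $v$, so $\phi(x)=0$. At nodes $v\ne x$ outside $W\setminus S$, the functions $\phi$ and $h_S$ satisfy the same equation (2). A node $v\ne x$ in $W\setminus S$ already links to $x$. Summing over its other out-neighbors $u$, we have
$$\phi(v)=\frac{\alpha}{d_v+1}\Bigl(1+\sum_u\phi(u)\Bigr),\qquad h_S(v)=\frac{\alpha}{d_v}\Bigl(1+\sum_uh_S(u)\Bigr).$$
Let $\delta=\max\{0,\max_v(\phi(v)-h_S(v))\}$. In every case $\phi(v)-h_S(v)\le\alpha\delta$, so $\delta=0$. Averaging over $v$ proves the lemma. □

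### 3.4 A List for a Given Target

The r-Greedy algorithm lists the candidates greedily with respect to $f$. Greedy selection with respect to PageRank itself was left unanalyzed in [10]. We first note that it has a better guarantee, by an argument of the type used by Das and Kempe [5].

**Proposition 1.** *Listing the candidates greedily with respect to $\Phi$ gives ratio at most $1/(1-e^{-\beta})$.*

*Proof.* Let $O$ be optimal of size $k$, let $S$ be a shorter prefix of the list, and put $\lambda=\Phi(S)$. The function $H=f-\lambda q$ is nondecreasing and submodular, with $H(S)=0$ and $H(O)\ge\beta(\mathrm{OPT}(k)-\lambda)$. So some node $u$ satisfies
$$\Phi(S\cup\{u\})-\lambda\ge H(S\cup\{u\})\ge\beta(\mathrm{OPT}(k)-\lambda)/k .$$
After $k$ steps the gap to $\mathrm{OPT}(k)$ is at most $(1-\beta/k)^k\,\mathrm{OPT}(k)\le e^{-\beta}\,\mathrm{OPT}(k)$. □

For $\alpha=0.85$ this is about 4.13, compared with 5.7 for r-Greedy. The bound is still of order $1/\beta$. The next theorem lowers the exponent.

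**Theorem 4.** *For $0<\alpha<1$, every instance has a list with ratio at most $35\,\beta^{-2/3}$.*

A set with very small $q$ may lose most of its value if a few of its nodes are missing. The list must therefore commit early to one such set, while spending just enough on reachability to serve the smaller budgets.

We use two standard facts. Let $H$ be nonnegative, nondecreasing and submodular. Order a set $O$ of size $t$ greedily with respect to $H$, and write $O_i$ for its first $i$ nodes. The increments are nonincreasing, so
$$H(O_i)\ge\frac it\,H(O).\tag{11}$$
In particular, if $f^*(k)$ is the maximum of $f$ over sets of size $k$, then $f^*(k)/k$ is nonincreasing. Second, let $\Gamma_j$ be the first $j$ nodes of the r-Greedy list. By Nemhauser et al. [7],
$$f(\Gamma_j)\ge\bigl(1-(1-1/k)^j\bigr)f^*(k)\ge\frac{j}{j+k}\,f^*(k).\tag{12}$$

*Proof of Theorem 4.* Put $\eta=\beta^{1/3}$. By (3), $\mathrm{OPT}(k)\le\eta^{-3}f^*(k)$. If $\eta>1/4$, the r-Greedy list has ratio at most $2\eta^{-3}<8\eta^{-2}$. So assume $\eta\le1/4$.

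Call a nonempty set $O$ *safe* if $\Phi(O)\ge f^*(|O|)/\eta$. A safe set has $q(O)\le\eta$. If there is no safe set, the r-Greedy list has ratio at most $2/\eta$. Otherwise let $m$ be the smallest size of a safe set.

We will choose a safe set $O$ of size $t\ge m$, an ordering of $O$, and an integer $0\le j\le t$. The list consists of $\Gamma_j$, then $O$, then the whole r-Greedy list, with repetitions skipped. Skipping repetitions only moves nodes earlier. Two observations apply to all such lists.

**(A)** *If $k<m$ and $f(S_k)\ge\frac\eta2f^*(k)$, the ratio at $k$ is at most $2\eta^{-2}$.* Indeed, no set of size $k$ is safe, so $\mathrm{OPT}(k)<f^*(k)/\eta$.

**(B)** *If $k\ge t+j$, the ratio at $k$ is at most $4\eta^{-2}$.* Here $O\subseteq S_k$. If $k\le4t$, then $\Phi(S_k)\ge f^*(t)/\eta\ge f^*(k)/(4\eta)$. If $k>4t$, then $S_k$ also contains $\Gamma_{k-2t}$. So $f(S_k)\ge f^*(k)/3$ by (12), while $q(S_k)\le\eta$.

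It remains to choose $O$ and $j$ so as to handle $k<t+j$.

*Case 1: $m\le1/\eta$ and $\mathrm{OPT}(m)\ge\eta^{-2}mf^*(1)$.* Take $j=0$, and let $O$ be optimal of size $m$, in greedy order for $f$. We have $f(O)\ge\beta\Phi(O)\ge\eta mf^*(1)$. For $k<m$, (11) gives $f(S_k)\ge\eta kf^*(1)\ge\eta f^*(k)$, so (A) applies.

*Case 2: $m\le1/\eta$ and $\mathrm{OPT}(m)<\eta^{-2}mf^*(1)$.* Take $j=1$, and let $O$ be optimal of size $m$, in greedy order for $1-q$. For $k<m$ we have $f(S_k)\ge f^*(1)\ge f^*(k)/k\ge\eta f^*(k)$, so (A) applies.

The set $S_m$ contains $\Gamma_1\cup O_{m-1}$. By (11), $q(S_m)\le q(O)+1/m\le2/m$. Hence $\Phi(S_m)\ge mf^*(1)/2$, and the ratio at $m$ is at most $2\eta^{-2}$.

*Case 3: $m>1/\eta$.* Take $j=\lceil\eta m\rceil$, so that $j\le2\eta m\le m/2$. For $k<m$, (12) gives $f(S_k)\ge f(\Gamma_{\min\{j,k\}})\ge\frac\eta2f^*(k)$, so (A) applies.

The optimum may grow quickly just after $m$, so we look ahead. Choose $t$ with $m\le t\le|C|$ maximizing $2^{-t/j}\,\mathrm{OPT}(t)$, and let $O$ be optimal of size $t$. This set is safe, because
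$$\Phi(O)\ge2^{(t-m)/j}\,\mathrm{OPT}(m)\ge4^{(t-m)/m}\,\frac{f^*(m)}\eta\ge\frac tm\cdot\frac{f^*(m)}{\eta}\ge\frac{f^*(t)}\eta .$$
Order $O$ as in Lemma 2 below.

Let $m\le k<t+j$, and put $i=k-j$ and $y=(t-i)/j>0$. Then $O_i\subseteq S_k$. Since $i\ge m/2$, we have $(t-i)/i\le4\eta y$. Since $(k-t)/j=1-y$, the choice of $t$ gives $\mathrm{OPT}(k)\le2^{1-y}\Phi(O)$. By Lemma 2,
$$\frac{\mathrm{OPT}(k)}{\Phi(S_k)}\le2^{1-y}\bigl(2+32\eta^{-2}y\bigr)\le4+34\eta^{-2}\le35\eta^{-2}.$$
Here we used $y2^{-y}\le1/(e\ln2)<17/32$ and $\eta^{-2}\ge16$. □

**Lemma 2.** *Every set $O$ of $t\ge2$ candidates has an ordering such that, for $1\le i\le t$,*
$$\Phi(O)\le\Bigl(2+\frac{8(t-i)}{i\beta}\Bigr)\Phi(O_i).$$

*Proof.* Start with the first $\lceil t/2\rceil$ nodes of the greedy order of $O$ for $f$, and call this set $U$. Order the remaining $\lfloor t/2\rfloor$ nodes greedily for the function $T\mapsto1-q(U\cup T)$. By (11),
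$$f(O_i)\ge\frac{i}{2t}f(O),\qquad q(O_i)\le q(O)+\frac{t-i}{\lfloor t/2\rfloor}.$$
For $i\le|U|$ the second inequality holds simply because $q\le1$. Using $\lfloor t/2\rfloor\ge t/3$ and $q(O)\ge\beta$, we get
$$\frac{\Phi(O)}{\Phi(O_i)}\le\frac{2t}{i}\Bigl(1+\frac{3(t-i)}{t\beta}\Bigr)=2+\frac{2(t-i)}i+\frac{6(t-i)}{i\beta}.$$
The lemma follows since $\beta\le1$. □

### 3.5 Lower Bound for All Lists

The exponent $2/3$ is already forced by the budgets 2, 3 and 4.

**Theorem 5.** *As $\alpha\to1$, there are instances on which every list has ratio at least $(\frac16-o(1))\,\beta^{-2/3}$.*

*Proof.* Put $\eta=\beta^{1/3}$ and assume $\eta<1/2$. Take $n\ge(1-\alpha)^{-2}$ large, and build the graph from the following parts.

- The target $x$ links to a set $B$ of three sinks, and $\lfloor\eta n\rfloor$ tail nodes point to $x$.
- There are two directed 2-cycles, each with $\lfloor(\frac12-\eta)n\rfloor$ tail nodes pointing into it.
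- The remaining $\eta n+O(1)$ nodes form one long directed cycle.

Let $S$ be a set of at most four candidates that contains $i$ nodes of $B$ and meets $j$ of the 2-cycles. A surfer starting at a tail of $x$ reaches $x$ with probability $\alpha$. From a tail of a 2-cycle that meets $S$, the walk without zapping reaches $x$ in at most 5 steps on average. So the surfer reaches $x$ from there with probability at least $1-5(1-\alpha)$. All other starting nodes together contribute $O(1/((1-\alpha)n))$ to $f(S)$. Since $1-\alpha\le\eta^3$,
$$f(S)=\eta+j\bigl(\tfrac12-\eta\bigr)+O(\eta^3).$$

A sink in $S$ has $h_S=\alpha$, and a sink outside $S$ has $h_S=\alpha f(S)$. Therefore
$$q(S)=\eta^3+\alpha^2\,\frac{3-i}{3}\,\bigl(1-f(S)\bigr).$$
Up to factors $1+o(1)$, the values of $\Phi(S)$ are as follows.

| | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|
| $i\le2$ | $\frac{3}{3-i}\,\eta$ | $\frac3{3-i}$ | $\frac{3}{3-i}\,\eta^{-1}$ |
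| $i=3$ | $\eta^{-2}$ | $\frac12\eta^{-3}$ | impossible |

We suppress these factors for the rest of the proof. The table gives $\mathrm{OPT}(2)\ge\eta^{-1}$, $\mathrm{OPT}(3)\ge\eta^{-2}$ and $\mathrm{OPT}(4)\ge\frac12\eta^{-3}$. Consider any list.

1. $B\not\subseteq S_4$: Then $\Phi(S_4)\le3\eta^{-1}$, and the ratio at $k=4$ is at least $\eta^{-2}/6$.
2. $B\subseteq S_4$ and $S_3\ne B$: Then $S_3$ has $i=2$ and $j\le1$. So $\Phi(S_3)\le3$, and the ratio at $k=3$ is at least $\eta^{-2}/3$.
3. $S_3=B$: Then $\Phi(S_2)\le3\eta$, and the ratio at $k=2$ is at least $\eta^{-2}/3$. □

## 4 Discussion and Open Problems

The poor worst case of the naive algorithm is shared by every ranking that scores symmetric nodes equally. Breaking symmetry lowers the exponent of $1/(1-\alpha)$ from 2 to 1, even without knowledge of the target. Knowledge of the target, with unrestricted computation, lowers it further to $2/3$. Because of the constant 35, Theorem 4 improves on Proposition 1 only for $\alpha$ very close to 1.

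We have not determined the exact ratio of the naive algorithm for $\alpha<3/4$, or the best constant between 1 and 2 in Theorem 3. Theorem 5 concerns deterministic lists, and we do not know the best ratio of a randomized list for a given target.
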